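# Optimal Exponents of Sparse Feature Scaling for Projected Equations on Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much the iterative solution of a projected equation can be accelerated by a change of features, when the scaling matrix is diagonal and few features are nonzero at each state. The model is discounted policy evaluation for the random walk on a $d$-dimensional grid of side $N$, with horizon $2\le H\le N^2$ and features that span all functions on the grid. The dimension and the sparsity budget are fixed, while the number, values, and supports of the features are otherwise arbitrary. With at most $q$ nonzero features at every state, the best condition number of the deterministic iteration is of order $H^{2/(q+1)}$, up to a polylogarithmic factor in the upper bound when $d\ge2$. If the budget applies only on average and lies strictly between $q$ and $q+1$, the best order is $H^{1/q}$. For TD(0) with $q$ nonzero features per state, independent uniform samples, and stepsizes at most the reciprocal of the mean squared feature norm, the shortest possible transient is of order $H^{1/\sigma}$ samples per state, where $\sigma=1+d/2+\cdots+(d/2)^{q-1}$. It is attained by $q$ nested tilings.**

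***Index Terms*—Dynamic programming, feature scaling, lower bounds, multilevel preconditioning, temporal difference methods, tile coding.**

## I. Introduction

We study the iteration

$$r_{k+1}=r_k-\gamma D^{-1}\Phi'\Xi\big(\Phi r_k-T(\Phi r_k)\big)\tag{1}$$

for the projected equation $\Phi r=\Pi T(\Phi r)$. Here $T$ is an affine mapping of $\Re^n$, and the columns of the $n\times s$ matrix $\Phi$ are called *features*. The operator $\Pi$ projects on their span $S$ in the norm weighted by $\Xi$. The matrix $D$ is positive definite, $\gamma$ is a stepsize, and a prime denotes transposition.

Bertsekas [1] made three observations about (1). The features may be linearly dependent. Passing to other features with the same span has the same effect as changing $D$. Finally, a diagonal $D$ removes the need to invert a matrix. Together these suggest that a good choice of features could deliver the speed of any scaling at the cost of a diagonal one.

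The difficulty is that the required features may be dense. Call a feature $f$ *active* at state $i$ if $f(i)\ne0$. Let $\hat q(\Phi)$ be the maximum and $\bar q(\Phi)$ the average number of active features per state. These numbers govern the cost of multiplying by $\Phi$ and of processing a simulation sample. We ask how fast (1) can be made when one of them is bounded.

### A. Approximate DP

In discounted dynamic programming (DP), $T(x)=b+\alpha Px$, where $P$ is a transition matrix and $\alpha$ is a discount factor. The single-sample counterpart of (1) is Sutton's temporal difference method TD(0) [2],

$$r_{k+1}=r_k-\gamma_k\phi(i_k)\big(\phi(i_k)'r_k-\alpha\phi(j_k)'r_k-b_{i_k}\big),\tag{2}$$

where $\phi(i)'$ is row $i$ of $\Phi$ and $(i_k,j_k)$ is a sampled transition.

Sparse redundant features are common here. In *tile coding* [3], [4], one takes $q$ partitions of the state space and uses the indicators of all their cells. Convergence with dependent features is treated in [1], [5], and finite-sample rates for a given $\Phi$ are derived in [6]. Aggregation and multigrid have also been used to accelerate policy evaluation [7], [8]. These works do not identify the best rate available within a sparsity budget.

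### B. Multilevel Galerkin Methods

With $D=I$, iteration (1) applies the preconditioner $\Phi\Phi'$. Griebel [9] showed that multilevel methods, including that of Bramble, Pasciak, and Xu [10], are simple iterations on redundant generating systems. Such methods achieve a bounded condition number for the Laplacian, with a number of active functions per point that grows logarithmically. Factorized sparse approximate inverses [11], [12] have the same algebraic form.

The closest earlier limitations known to us concern specified methods or patterns. Brenner [13] surveys lower bounds for particular additive Schwarz methods, and Greenbaum and Rodrigue [14] optimize preconditioners over a prescribed sparsity pattern. Our lower bounds allow every pattern, any number of features, and arbitrary real values.

### C. New Bounds

Let $V=\{1,\ldots,N\}^d$ and $n=N^d$. The chain $P$ picks one of the $2d$ coordinate directions uniformly and moves one step, staying in place if the move would leave $V$. We take $\Xi=I/n$, and assume throughout that

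$$2\le H=\frac1{1-\alpha}\le N^2,\qquad \operatorname{rank}\Phi=n.$$

This also covers low-dimensional approximation of a larger chain. Suppose the states are pairs $(i,z)$, the first component is uniformly weighted and follows the walk, and $S$ consists of the functions of $i$. Then the matrix $\Phi'\Xi(I-\alpha P)\Phi$ is unchanged.

Section II defines a condition number $\kappa(\Phi)$, which measures the iterations that (1) needs with $D=I$. It also defines a relaxation time $\tau(\Phi)$, which measures the samples per state that (2) needs under a standard stepsize restriction. Set

$$\sigma_0=0,\qquad \sigma_{j+1}=1+\frac d2\,\sigma_j .$$

For each integer $q\ge1$ we prove the following.

| Quantity | Constraint | Optimal order |
|---|---|---|
| $\kappa$ | $\hat q\le q$ | $H^{2/(q+1)}$ |
| $\kappa$ | $\bar q\le\beta$, with $q<\beta<q+1$ | $H^{1/q}$ |
| $\tau$ | $\hat q\le q$, or $\bar q\le\beta$ with $q\le\beta<q+1$ | $H^{1/\sigma_q}$ |

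Upper and lower bounds agree up to constants depending on $d$ and the budget. The one exception is the first row for $d\ge2$, where the upper bound has an extra factor of at most $(\log H)^q$.

For comparison, the scaling $D=\Phi'\Xi\Phi$ emphasized in [1] gives value iteration here, with condition number of order $H$. Two active features per state reduce this to $H^{2/3}$, and no choice of two does better.

### D. Summary of the Paper

Section II defines $\kappa$ and $\tau$. Section III proves the upper bounds, by adapting standard multilevel arguments [10], [15]. The main contributions are the lower bounds.

Section IV treats average sparsity by counting features scale by scale. Counting of this general kind also appears in lower bounds for circuits [16] and prefix-matrix factorizations [17]. Section V treats maximum sparsity, for which one must also account for the places where one feature hands over to another.

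## II. Convergence Rates and Stable Representations

We use Euclidean norms for vectors and the maximum norm for distances on the grid. We write $|U|$ for the cardinality of a set and $\bar u_B$ for the mean of $u$ on $B$. The vector $\nabla u$ lists the differences of $u$ across edges, and $\|\nabla u\|_B$ involves only the edges within $B$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $d$ and the sparsity budget.

Put $M=I-\alpha P$ and $x^*=M^{-1}b$. Then $0\prec M\preceq2I$, and

$$\mathcal E(u):=u'Mu=\frac1H\|u\|^2+\frac{\alpha}{2d}\|\nabla u\|^2 .$$

A diagonal $D$ can be absorbed by replacing $\Phi$ with $\Phi D^{-1/2}$, which preserves sparsity. We therefore take $D=I$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Phi\Phi'M$, and define

$$\kappa=\frac{\lambda_+}{\lambda_-},\qquad \tau=\frac{\operatorname{tr}(\Phi\Phi')}{n\lambda_-}.$$

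Both are unchanged when $\Phi$ is multiplied by a nonzero scalar. Also $\tau\ge1/2$, since $\Phi\Phi'\succeq\lambda_-M^{-1}$.

In (1), the error of $x_k=\Phi r_k$ is multiplied by $I-(\gamma/n)\Phi\Phi'M$ at each step. The best constant stepsize thus gives convergence factor $(\kappa-1)/(\kappa+1)$.

We will use two descriptions of the eigenvalues. First, $\lambda_+$ is the maximum of $\mathcal E(\Phi r)$ over $\|r\|=1$. Applying the Cauchy–Schwarz inequality at each state and edge gives

$$\max_f\mathcal E(f)\le\lambda_+\le2\hat q\max_f\mathcal E(f).\tag{3}$$

Second, the minimum-norm solution $r(u)$ of $\Phi r=u$ is linear in $u$, and $\lambda_-$ is the largest constant for which

$$\lambda_-\|r(u)\|^2\le\mathcal E(u),\qquad\forall u\in\Re^n.\tag{4}$$

The next proposition gives the meaning of $\tau$. The stepsize restriction is the customary one ([4], Section 9.6), and the calculation in part (b) is standard (cf. [18]).

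*Proposition 1:* In (2), let the pairs $(i_k,j_k)$ be independent, with $i_k$ uniform and $j_k$ drawn from row $i_k$ of $P$.

(a) For deterministic stepsizes $0\le\gamma_k\le1/\mathbf E\|\phi(i_k)\|^2$, there is an initial point with $x_0\ne x^*$ such that

$$\|\mathbf E[x_k]-x^*\|\ge\Big(1-\frac1{n\tau}\Big)^k\|x_0-x^*\|.$$

(b) Suppose all rows of $\Phi$ have the same norm, and $\gamma_k\equiv\gamma=1/(2\|\phi(i)\|^2)$. Let $\Delta_k$ be the projection on the range of $\Phi'$ of the difference between two runs that use the same samples. Then

$$\mathbf E\|\Delta_k\|^2\le\Big(1-\frac1{2n\tau}\Big)^k\|\Delta_0\|^2 .$$

*Proof:* (a) The mean error is multiplied by $I-(\gamma_k/n)\Phi\Phi'M$ at step $k$. Take $x_0-x^*$ to be an eigenvector for $\lambda_-$, and note that $\gamma_k\lambda_-\le1/\tau$.

(b) Condition on the past, and put $z=\Phi\Delta_k$ and $\zeta=z(i_k)-\alpha z(j_k)$. Then $\Delta_{k+1}=\Delta_k-\gamma\phi(i_k)\zeta$. Since $i_k$ and $j_k$ are both uniform, $\mathbf E[z(i_k)\zeta]=\mathcal E(z)/n$ and $\mathbf E[\zeta^2]\le2\mathcal E(z)/n$. Hence

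$$\mathbf E\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\gamma\mathcal E(z)/n .$$

Now use (4), together with $\Delta_k=r(z)$ and $\gamma\lambda_-=1/(2\tau)$. ■

We will repeatedly use the discrete Poincaré inequality. On a box $B$ with sides at most $\ell$, for $\mu\in\{1,2\}$ and a scalar- or vector-valued $u$,

$$\sum_{i\in B}\|u(i)-\bar u_B\|^\mu\lesssim\ell^\mu\sum_{\text{edges in }B}\|\nabla u\|^\mu .\tag{5}$$

In particular, if $u$ vanishes on a fraction $\delta>0$ of $B$, then

$$\sum_{i\in B}\|u(i)\|^\mu\lesssim\delta^{-1}\ell^\mu\sum_{\text{edges in }B}\|\nabla u\|^\mu .\tag{6}$$

For a cube $R$ of side $\ell\le\sqrt H$, define on $V$ the bump function $v_R=(1-2\operatorname{dist}(\cdot,R)/\ell)_+$. It equals 1 on $R$, vanishes at distance $\ell/2$ or more, and satisfies

$$\mathcal E(v_R)\lesssim\ell^{d-2}.\tag{7}$$

## III. Multilevel Features

### A. Partitions of Unity

Fix scales $1=\ell_0\le\ell_1\le\cdots\le\ell_J=\sqrt H$, all integers except possibly the last. An interval of length at least $\ell$ splits into intervals with lengths in $[\ell,2\ell)$. Working from coarse to fine in each coordinate, we obtain nested product partitions $\mathcal B_0,\ldots,\mathcal B_{J-1}$ of $V$. The boxes of $\mathcal B_j$ have sides in $[\ell_j,2\ell_j)$.

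For $B\in\mathcal B_j$, let

$$\chi_B(i)=\Big(1-\frac{\operatorname{dist}(i,B)}{\rho(i)}\Big)_+,\qquad \psi_B=\frac{\chi_B}{\sum_{\tilde B\in\mathcal B_j}\chi_{\tilde B}} .$$

The denominator is at least 1. We use three choices of $\rho$.

1) *Sharp:* $\rho=1$. Then $\psi_B$ is the indicator of $B$. Level 0 is always sharp.

2) *Smooth:* $\rho=\eta\ell_j$, for a fixed $\eta\in(0,1]$ depending only on $d$ and the budget. The support of $\psi_B$ has at most $(1+2\eta)^d|B|$ states.

3) *Tapered:* $\rho(i)$ is the third smallest distance from $i$ to a box of $\mathcal B_j$, capped at $\ell_j$. At most two of the $\psi_B$ are then nonzero at any state, in every dimension.

The third choice resembles the face cutoff functions of iterative substructuring [15]. We claim that

$$\mathcal E(\psi_B)\lesssim\Lambda_j\ell_j^{d-2},\tag{8}$$

where $\Lambda_j=\ell_j$ for a sharp level and $\Lambda_j=1$ for a smooth level. For a tapered level, $\Lambda_j=1$ if $d=1$ and $\Lambda_j=\log H$ if $d\ge2$.

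The first two cases are immediate. In the third, $\rho$ is 1-Lipschitz and at least 1, so $\psi_B$ changes by $O(1/\rho(i))$ across an edge at $i$. If $\rho(i)\le y<\ell_j/2$, then $i$ is within distance $y$ of faces of its box in two different coordinate directions. This is impossible for $d=1$. For $d\ge2$ it holds at $O(y^2\ell_j^{d-2})$ states per box. Summing $\rho^{-2}$ over dyadic values of $y$ gives (8).

Define $A_ju=\sum_{B\in\mathcal B_j}\bar u_B\psi_B$. Then

$$\|u-A_ju\|^2\lesssim\ell_j^2\|\nabla u\|^2,\qquad \|\nabla A_ju\|^2\lesssim\Lambda_j\|\nabla u\|^2.\tag{9}$$

To see this, let $B^+$ be the box formed by $B$ and its neighbors. On $B$ and the states adjacent to it,

$$A_ju-\bar u_B=\sum_{\tilde B\subset B^+}(\bar u_{\tilde B}-\bar u_B)\psi_{\tilde B}.$$

By (5), $(\bar u_{\tilde B}-\bar u_B)^2\lesssim\ell_j^{2-d}\|\nabla u\|^2_{B^+}$. Apply (5) and (8), and sum over $B$.

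### B. Upper Bounds

*Proposition 2:* Let $q\ge1$ be an integer.

(a) There is a tile code with $q$ nested tilings for which $\tau\lesssim H^{1/\sigma_q}$.

(b) For each $\beta>q$, there is a $\Phi$ with $\bar q\le\beta$ and $\kappa\lesssim H^{1/q}$.

(c) There is a $\Phi$ with $\hat q\le q$ and $\kappa\lesssim H^{2/(q+1)}(\log H)^q$. The logarithmic factor can be omitted if $d=1$ or $q\le2$.

*Proof:* Given $u$, put $u_J=u$ and $u_j=u_{j+1}-A_ju_{j+1}$ for $j=J-1,\ldots,0$. Since $A_0=I$, we have $u=\sum_jA_ju_{j+1}$. In each case below we find a $\Gamma$ such that

$$\|u_j\|^2\lesssim\Gamma\ell_j^2\mathcal E(u),\qquad 1\le j\le J.\tag{10}$$

For $j=J$ this holds with $\Gamma=1$, by the definition of $\mathcal E$.

The squared coefficients of the $\psi_B$ in $A_ju_{j+1}$ sum to at most $\ell_j^{-d}\|u_{j+1}\|^2$. Take as features the functions $\omega_j\psi_B$, $B\in\mathcal B_j$, where $\omega_j^2=\ell_{j+1}^2/\ell_j^d$. Then (3), (4), (8), and (10) give

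$$\lambda_-\gtrsim\frac1\Gamma,\qquad\lambda_+\lesssim\max_j\Lambda_j\frac{\ell_{j+1}^2}{\ell_j^2}.\tag{11}$$

(a) Use $J=q$ sharp levels, with $t=H^{1/\sigma_q}$ and $\ell_j=\lfloor t^{\sigma_j/2}\rfloor$ for $j<q$. Nesting gives $u_j=u-A_ju$, so we may take $\Gamma=1$. Moreover $\omega_j^2\lesssim t$ for all $j$. The unweighted indicators therefore have $\lambda_-\gtrsim1/t$, and $\tau=q/\lambda_-\lesssim t$.

(b) Use $J=q$ levels, all smooth except level 0, with $\ell_j=\lfloor H^{j/(2q)}\rfloor$ for $j<q$. Choose $\eta$ so that $1+(q-1)(1+2\eta)^d\le\beta$. By (9) we may take $\Gamma=1$, and (11) gives the result.

(c) Put $t=H^{2/(q+1)}$. If $q$ is odd, let $J=(q+1)/2$, taper all levels except level 0, and take $\ell_j=\lfloor t^{j/2}\rfloor$ for $j<J$.

If $q$ is even, let $J=q/2+1$. Make level 1 sharp, with $\ell_1=\lfloor t^{1/2}\rfloor$. Taper the levels $2\le j<J$, with $\ell_j=\lfloor t^{(2j-1)/4}\rfloor$.

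In both cases $\hat q\le q$. In the bound (11) for $\lambda_+$, a sharp level contributes $O(t)$ and a tapered level contributes $O(t\Lambda_j)$. By (9), we may take $\Gamma$ to be the product of the $\Lambda_j$ over the $\lfloor(q-1)/2\rfloor$ tapered levels. The result follows. ■

## IV. Lower Bounds for Average Sparsity

From now on we normalize $\Phi$ so that $\lambda_-=1$. Thus

$$\|r(u)\|^2\le\mathcal E(u),\qquad\mathcal E(f)\le\kappa\ \text{ for all } f,\qquad\sum_f\|f\|^2=n\tau .\tag{12}$$

Features of small norm cannot represent functions that vary at scale $\ell$ using small coefficients. The next lemma shows that a few additional features cannot make up for this.

*Lemma 1:* For each $q\ge1$ and $\epsilon\in(0,1)$ there is a $c=c(d,q,\epsilon)\in(0,1/2]$ with the following property. Let $\ell\le\sqrt H$ be a positive integer, and let $\mathcal G$ be a set of fewer than $cn/\ell^d$ features. Let $U$ be the set of states at which at most $q$ features are active and every active $f\notin\mathcal G$ satisfies $\|f\|^2\le c\ell^2$. Then $|U|\le\epsilon n$.

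*Proof:* Suppose $|U|>\epsilon n$. Tile the integer lattice by cubes of side $\ell$. At most $2^dn/\ell^d$ of them meet $V$. Hence at least $\epsilon n/(2\ell^d)$ of them contain $\epsilon2^{-d-1}\ell^d$ or more states of $U$. Keep a fraction at least $3^{-d}$ of these, with all cube indexes congruent modulo 3.

If $c\le3^{-d}\epsilon/2$, we have kept more than $|\mathcal G|$ cubes. So there are scalars $t_R$, not all zero, such that $\nu=\sum_Rt_R1_{R\cap U}$ is orthogonal to every feature in $\mathcal G$. Put $u=\sum_Rt_Rv_R$. The bumps have disjoint, nonadjacent supports, so (7) gives

$$\nu'u=\|\nu\|^2,\qquad\mathcal E(u)\lesssim\ell^{d-2}\sum_Rt_R^2\lesssim\frac{\|\nu\|^2}{\epsilon\ell^2}.$$

By the definition of $U$,

$$\|\Phi'\nu\|^2\le c\ell^2\sum_f\ \sum_{i:f(i)\ne0}\nu(i)^2\le qc\ell^2\|\nu\|^2 .$$

Therefore

$$\|\nu\|^4=\big(r(u)'\Phi'\nu\big)^2\le\mathcal E(u)\|\Phi'\nu\|^2\lesssim(c/\epsilon)\|\nu\|^4 .$$

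This is impossible when $c$ is small enough. ■

*Proposition 3:* Let $q\ge1$ be an integer and $q\le\beta<q+1$. Every $\Phi$ with $\bar q\le\beta$ satisfies

$$\tau\gtrsim H^{1/\sigma_q},\qquad\kappa\gtrsim H^{1/q}.$$

*Proof:* At least $(1-\beta/(q+1))n$ states have at most $q$ active features. Take $\epsilon=(1-\beta/(q+1))/(q+2)$, and let $c$ be given by Lemma 1.

Suppose that integers $1=\ell_0\le\cdots\le\ell_q$ are such that the sets $\mathcal G_j=\{f:\|f\|^2>c\ell_{j+1}^2\}$ satisfy

$$|\mathcal G_j|<cn/\ell_j^d,\qquad j=0,\ldots,q-1.\tag{13}$$

We claim that $\ell_q>\sqrt H$. Otherwise, put $\ell_{q+1}=\infty$ and $\mathcal G_q=\emptyset$, and apply Lemma 1 to each pair $(\ell_j,\mathcal G_j)$, $0\le j\le q$. Some state with at most $q$ active features avoids all $q+1$ exceptional sets. For every $j$, that state has an active feature with $c\ell_j^2<\|f\|^2\le c\ell_{j+1}^2$. These $q+1$ features are distinct, a contradiction.

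For the bound on $\tau$, (12) gives $|\mathcal G_j|<n\tau/(c\ell_{j+1}^2)$. Thus (13) holds for the nondecreasing sequence

$$\ell_{j+1}=\big\lceil c^{-1}(\tau\ell_j^d)^{1/2}\big\rceil .$$

By induction $\ell_j^2\lesssim\tau^{\sigma_j}$, so $H\lesssim\tau^{\sigma_q}$.

For the bound on $\kappa$, we use the fact that a nonzero function $f$ supported on $m$ states satisfies

$$\|f\|^2\lesssim m^{2/d}\mathcal E(f).\tag{14}$$

If $m>n/2$, this follows from $\|f\|^2\le H\mathcal E(f)$ and $H\le n^{2/d}$. Otherwise, partition $V$ into boxes with sides in $[a,2a)$, where $a=\lceil(2m)^{1/d}\rceil$. Then $f$ vanishes on at least half of each box, and (6) applies.

By (12) and (14), each feature in $\mathcal G_j$ is active at $\gtrsim(\ell_{j+1}/\sqrt\kappa)^d$ states. Since $\Phi$ has at most $\beta n$ nonzero entries, (13) holds with $\ell_{j+1}=\lceil c_1\sqrt\kappa\rceil\ell_j$ for a large constant $c_1$. Hence $H\lesssim\kappa^q$. ■

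## V. Lower Bound for Maximum Sparsity

In Prop. 2(b), features of the same level overlap only on a small fraction of the states. We now show that a limit imposed at every state cannot be evaded in this way, whatever the shapes of the features.

*Proposition 4:* Every $\Phi$ with $\hat q\le q$ satisfies $\kappa\gtrsim H^{2/(q+1)}$.

The proof is an induction on the number of features that can still be active in a region. A feature that is active throughout a region reduces this number by one. A handover between two features reduces it by two. Throughout the section, $\hat q\le q$ and (12) hold.

### A. Thin Sets and Separated Cubes

We must allow exceptional states, provided they occupy little volume and have little boundary. For a cube $Q$ of side $\ell$, let $\partial_QZ$ be the number of edges in $Q$ with exactly one end in $Z$. Define

$$\theta_Q(Y)=\min_{Y\cap Q\subset Z\subset Q}\frac{|Z|+\ell\,\partial_QZ}{|Q|}.$$

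This quantity is monotone and subadditive in $Y$, and is at least $|Y\cap Q|/|Q|$. For a subcube $R$ we have $\theta_R(Y)\le(|Q|/|R|)\theta_Q(Y)$. If $F\ge0$ and $F\ge1$ on $Y\cap Q$, averaging over the sets $\{F>t\}$, $0<t<1$, gives

$$\theta_Q(Y)\le\frac1{|Q|}\Big(\sum_{i\in Q}F(i)+\ell\sum_{\text{edges in }Q}|\nabla F|\Big).\tag{15}$$

*Lemma 2:* Let $R_1,\ldots,R_k$ be cubes in $V$, where $k\le2q+2$. Assume that their sides satisfy $m_a\le\sqrt H$, and that $\operatorname{dist}(R_a,R_l)\ge m_a/2$ for $l\ne a$. Let $\mathcal G$ be a set of fewer than $k$ features. Then there are an index $a$ and a vector $r$, vanishing on $\mathcal G$, such that

$$\Phi r=1\ \text{ on }R_a,\qquad\|r\|^2\lesssim m_a^{d-2}.$$

*Proof:* By linearity, there is a nonzero combination $u=\sum_lt_lv_{R_l}$ for which $r(u)$ vanishes on $\mathcal G$. Choose $a$ to maximize $t_a^2m_a^{d-2}$, and rescale so that $t_a=1$. Then $u=1$ on $R_a$, and (7) and (12) bound $\|r(u)\|^2$. ■

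### B. The Induction

For all integers $j$, set $h_j=\kappa^{(j+1)/4}$. Then $h_j\ge1$ for $j\ge-1$, and

$$h_j^2=\kappa h_{j-2}^2=h_{j-1}h_{j+1}.$$

For a weight vector $r$, define

$$E_r(Q)=\sum_fr_f^2\|\nabla f\|_Q^2 .$$

By (12), $E_r(V)\lesssim\kappa\|r\|^2$.

*Lemma 3:* For $j=0,\ldots,q$ there is an $\epsilon_j\in(0,1/2]$, depending only on $d$ and $q$, with the following property. Let $Q\subset V$ be a cube of side $\ell\le\sqrt H$, and let $\theta_Q(Z)\le\epsilon_j$. Let $\mathcal G$ be a set of $q-j$ features, all active throughout $Q\setminus Z$. Then:

(a) $\ell\le h_j/\epsilon_j$.

(b) Suppose that $\ell\ge h_{j-1}/\epsilon_j$, that $r$ vanishes on $\mathcal G$, and that $|\Phi r|\ge1$ throughout $Q\setminus Z$. Then $E_r(Q)\ge\epsilon_j|Q|/h_{j-2}^2$.

Proposition 4 follows from part (a), with $j=q$, $\mathcal G=\emptyset$, $Z=\emptyset$, and $\ell=\lfloor\sqrt H\rfloor$.

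*Proof:* Both statements become weaker when $\epsilon_j$ decreases, so we may prove them with different constants.

If $j=0$, only the $q$ features of $\mathcal G$ are active on $Q\setminus Z$. The rows of $\Phi$ are independent, so $|Q\setminus Z|\le q$. This gives (a), with $\epsilon_0=1/(2q)$. Part (b) holds vacuously, because $\Phi r=0$ on the nonempty set $Q\setminus Z$.

Now let $j\ge1$, and assume the lemma for smaller indexes.

*Part (b) implies part (a).* Let $m=\lfloor\ell/(2q+2)\rfloor$. If $m$ is below the side length required in (b), then $\ell\lesssim h_{j-1}\le h_j$. Otherwise, place $q+1$ cubes of side $m$ in $Q$, at mutual distances at least $m$. When $\theta_Q(Z)$ is small enough, (b) applies in each of them. Applying it to the cube and vector from Lemma 2 gives $m^d/h_{j-2}^2\lesssim\kappa m^{d-2}$. Hence $\ell\lesssim h_j$.

*Proof of part (b).* Write $h=h_{j-2}$, and suppose that (b) fails with constant $\epsilon$. We derive a contradiction for all sufficiently small $\epsilon$. Hidden constants may depend on $\epsilon_0,\ldots,\epsilon_{j-1}$, but not on $\epsilon$.

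Replacing $Z$ by a minimizer in the definition of $\theta_Q(Z)$, we have

$$\ell\ge h_{j-1}/\epsilon,\qquad|Z|+\ell\,\partial_QZ\le\epsilon|Q|,\qquad E_r(Q)<\epsilon|Q|/h^2 .$$

Define a vector-valued function $p$ by $p_f(i)=q|r_ff(i)|$. Its components in $\mathcal G$ vanish, and

$$\max_fp_f(i)\ge1,\qquad\forall i\in Q\setminus Z.\tag{16}$$

Let $E(R)=\sum_f\|\nabla p_f\|_R^2$, so that $E(R)\le q^2E_r(R)$.

*Step 1: Base points.* We use the Hardy–Littlewood maximal inequality in its lattice form (cf. [19], Ch. I). For nonnegative weights of total mass $W$ and any $\lambda>0$, at most $O(W/\lambda)$ points lie within one side length of a cube of average weight greater than $\lambda$.

Give each state of $Z$ weight 1. Give each boundary edge of $Z$ in $Q$ weight $\ell$, and each edge of $Q$ weight $h^2\|\nabla p\|^2$, charging edge weights to an endpoint. The total weight is $O(\epsilon|Q|)$. We can therefore choose $q+1$ *base points*, at distance $\gtrsim\ell$ from each other and from the complement of $Q$, such that

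$$h^2E(R)+|Z\cap R|+\ell\,\partial_RZ\lesssim\epsilon|R|\tag{17}$$

for every cube $R\subset Q$ within one side length of a base point.

Fix a base point $x$. By (17), $x\notin Z$. By (16), there is a feature $g\notin\mathcal G$ with $p_g(x)\ge1$.

If $j=1$, then $h=1$. Apply (17) to a cube of side $q+1$ containing $x$. For small $\epsilon$, this cube misses $Z$, and $p_g>0$ throughout it. Only the $q$ features of $\mathcal G\cup\{g\}$ are then active there, which contradicts independence of the rows. We henceforth assume $j\ge2$.

*Step 2: A cube in which $g$ fades out.* Let $Y=\{p_g\le1/2\}$. For $m=1,2,4,\ldots$, consider the cubes

$$R_m=x+[2m,6m)\times[-2m,2m)^{d-1}.$$

Choose the least $m$ with $\theta_{R_m}(Y)>\epsilon_{j-1}/2$, and write $R=R_m$. We claim that $m$ exists and that

$$h/\sqrt\epsilon\lesssim m\lesssim h_{j-1}.\tag{18}$$

If $\theta_{R_m}(Y)\le\epsilon_{j-1}/2$, then (17) gives $\theta_{R_m}(Y\cup Z)\le\epsilon_{j-1}$. Part (a) for $j-1$, applied to $\mathcal G\cup\{g\}$, gives $4m\le h_{j-1}/\epsilon_{j-1}$. This proves existence and the upper bound. All cubes involved lie in $Q$, since $h_{j-1}\le\epsilon\ell$.

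For the lower bound, consider the cubes centered at $x$ with radii $0,1,2,4,\ldots,8m$. By (5) and (17), the means of $p$ on the cube of radius $y$ and on its predecessor differ by $O(y\sqrt\epsilon/h)$. Summing, and using (5) once more, the mean of $\|p-p(x)\|$ on $R$ is $O(m\sqrt\epsilon/h)$. Apply (15) to $F=2\|p-p(x)\|$, bounding its edge sum by Cauchy–Schwarz and (17). We obtain $\theta_R(Y)\lesssim m\sqrt\epsilon/h$, which proves (18).

In particular $m\ge2$. Half of $R_{m/2}$ lies in $R$, and at most a quarter of $R_{m/2}$ lies in $Y$. Hence

$$p_g>1/2\quad\text{at }2^{-d-2}|R|\text{ or more states of }R.\tag{19}$$

*Step 3: Regular states.* For a power of two $a\le4m$, split $R$ into cubes of side $a$, called *blocks*. Fix a small constant $\eta>0$. Call a block $B$ *calm* if

$$\max\{a^2E(B),\ a\,\partial_BZ,\ |Z\cap B|\}\le\eta|B|.$$

Call a state $i$ *regular at scale $a$* if its block $B$ is calm, $i\notin Z$, and $\|p(i)-\bar p_B\|\le1/100$.

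By (5) and (15), the irregular states of a calm block have $\theta_B\lesssim\sqrt\eta$. We fix $\eta$ so that this is at most $\epsilon_{j-2}$.

The number of irregular states in $R\setminus Z$ is

$$\lesssim a^2E(R)+a\,\partial_RZ\lesssim\epsilon m^d\Big(\frac{a^2}{h^2}+\frac am\Big).\tag{20}$$

Indeed, (5) shows that each block has $O(a^2E(B))$ states with $\|p-\bar p_B\|>1/100$. A block that violates one of the first two conditions of calmness has $|B|\lesssim a^2E(B)+a\,\partial_BZ$. If it violates the third, then (6), applied to the indicator of $B\setminus Z$, gives $|B\setminus Z|\lesssim a\,\partial_BZ$. Summing over blocks and using (17) proves (20).

Now take $a$ with $h/\epsilon_{j-2}<a\le2h/\epsilon_{j-2}$, which is allowed by (18). No regular state can have both $p_g>1/2$ and $p_f\ge1/10$ for some $f\ne g$. Otherwise $f$ and $g$ would be active at all regular states of that block, contradicting part (a) for $j-2$. Combining this with (17), (19), and (20), we find that

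$$\max_{f\ne g}p_f<1/10\quad\text{at }2^{-d-3}|R|\text{ or more states of }R\setminus Z.\tag{21}$$

*Step 4: Without $g$, representing a constant on $R$ is expensive.* Let $\tilde r$ be any vector that vanishes on $\mathcal G\cup\{g\}$ and satisfies $\Phi\tilde r=1$ on $R$. We show that

$$\|\tilde r\|^2\gtrsim m^{d-2}/\epsilon.\tag{22}$$

Choose a power of two $w\asymp h^2/(m\sqrt\epsilon)$. By (18),

$$h_{j-3}/\sqrt\epsilon\lesssim w\lesssim h.$$

For small $\epsilon$ we thus have $h_{j-3}/\epsilon_{j-2}\le w\le m$.

For each $f\ne g$ with $r_f\ne0$, write $|\tilde r_ff|=\xi_fp_f$, where $\xi_f\ge0$ is a scalar. Set $t_f=1/5$ if $\xi_f\le3$, and $t_f=4/5$ otherwise. In both cases,

$$|p_f(i)-t_f|\le1/20\quad\Longrightarrow\quad|1-\tilde r_ff(i)|\ge1/4.\tag{23}$$

Let $F_f$ be the function $\frac12+50(p_f-t_f)$ truncated to $[0,1]$. Let $F$ be the pointwise maximum of $1_Z$ and all these $F_f$.

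By (16), $F=1$ on $Y\cap R$. By (21), $F=0$ on a fixed fraction of $R$. Thus (6), (15), and the choice of $m$ give

$$\sum_{\text{edges in }R}|\nabla F|\gtrsim m^{d-1}.$$

Edges that touch $Z$ contribute at most $\partial_RZ\lesssim\epsilon m^{d-1}$ to this sum. Edges with $\|\nabla p\|>1/100$ contribute at most $10^4E(R)\lesssim\sqrt\epsilon\,m^{d-1}/w$. Discard both kinds. On the remaining edges $|\nabla F|\le50\|\nabla p\|$. By Cauchy–Schwarz, the number of remaining edges across which $F$ changes is

$$\gtrsim\frac{m^{2d-2}}{E(R)}\gtrsim\frac{m^{d-2}h^2}{\epsilon}.\tag{24}$$

On such an edge, let $i$ be the endpoint with the smaller value of $F$. Since $F(i)<1$, we have $p_f(i)<t_f+1/100<1$ for all the features $f$ just considered. So (16) gives $p_g(i)\ge1$. Since $F>0$ at the other endpoint, some $f\ne g$ also has $p_f(i)>t_f-1/50$. Hence

$$i\notin Z,\qquad p_g(i)\ge1,\qquad|p_f(i)-t_f|\le1/50\ \text{ for some }f\ne g.\tag{25}$$

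The number of states satisfying (25) therefore obeys the lower bound (24). On the other hand, (20) with $a=w$ shows that only $O(m^{d-2}h^2)$ states of $R\setminus Z$ are irregular at scale $w$. Consequently, the blocks of side $w$ that contain a regular state satisfying (25) have total volume $\gtrsim m^{d-2}h^2/\epsilon$.

Fix such a block $B$ and the corresponding $f$. At every regular state of $B$, we have $p_g>0$ and $|p_f-t_f|\le1/25$. In particular, all of $\mathcal G\cup\{f,g\}$ is active there.

Let $\hat r$ be $4\tilde r$ with its $f$ component set to zero. It vanishes on $\mathcal G\cup\{f,g\}$. By (23), $|\Phi\hat r|\ge1$ at every regular state of $B$. Part (b) for $j-2$, with the irregular states as the exceptional set, now yields

$$16E_{\tilde r}(B)\ge E_{\hat r}(B)\ge\epsilon_{j-2}|B|/h_{j-4}^2 .$$

Summing over these blocks, we obtain

$$\kappa\|\tilde r\|^2\gtrsim E_{\tilde r}(V)\gtrsim\frac{m^{d-2}h^2}{\epsilon h_{j-4}^2}=\frac{\kappa m^{d-2}}{\epsilon},$$

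which is (22).

*Step 5: Conclusion.* Repeat Steps 2–4 with the cubes $R_m$ reflected through $x$, keeping the same $g$. Do the same at every base point. This produces $2q+2$ cubes, each satisfying (22) with its own $m$, but only $q+1$ or fewer features $g$.

The cubes satisfy the separation condition of Lemma 2. Two cubes from the same base point, with sides $4m$ and $4\tilde m$, are at distance at least $2m+2\tilde m$. Cubes from different base points are at distance $\gtrsim\ell$, and have sides $O(\epsilon\ell)$.

The chosen features $g$, together with $\mathcal G$, number fewer than $2q+2$. Lemma 2 therefore gives a vector $\tilde r$ that vanishes on all of them, satisfies $\Phi\tilde r=1$ on one of the cubes, and has $\|\tilde r\|^2\lesssim m^{d-2}$. For small $\epsilon$ this contradicts (22). ■

## VI. Conclusions

The equivalence of feature scaling and direction scaling has a definite price when the features must be sparse. For the grid walk, with a fixed budget and diagonal scaling, the condition number remains a positive power of the horizon. We have found that power in every dimension, both for maximum sparsity and for noninteger average sparsity. For large budgets, limiting every state rather than the average nearly doubles the exponent.

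The two methods favor different features. For TD(0), under the sampling and stepsize conditions of Prop. 1, ordinary nested tile coding is optimal up to a constant among all features of the same sparsity. Its tile widths should satisfy $\ell_{j+1}^2\asymp\tau\ell_j^d$, which is a geometric progression only in dimension two. For the deterministic iteration, our optimal constructions use overlapping features as soon as the budget exceeds two.

These results concern the deterministic iteration and the transient of TD(0). They are consistent with the claim in [1] that the asymptotic rate of the sample-average methods is independent of scaling.

Three questions remain open. We do not know whether a logarithmic factor is needed in Prop. 2(c) for $d\ge2$ and $q\ge3$. For $\kappa$, we have not determined the exponent when the average budget is exactly an integer $q\ge2$. We also do not know whether stable stepsizes larger than those of Prop. 1 can improve the exponent for TD(0).

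## References

[1] D. P. Bertsekas, "Temporal difference methods for general projected equations," *IEEE Trans. Autom. Control*, vol. 56, no. 9, pp. 2128–2139, 2011.

[2] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Mach. Learning*, vol. 3, pp. 9–44, 1988.

[3] J. S. Albus, "A new approach to manipulator control: The cerebellar model articulation controller (CMAC)," *J. Dyn. Syst. Meas. Control*, vol. 97, pp. 220–227, 1975.

[4] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. Cambridge, MA: MIT Press, 2018.

[5] J. Wang and S. Zhang, "Almost sure convergence of linear temporal difference learning with arbitrary features," arXiv:2409.12135, 2024.

[6] Z. Xie, X. Liu, R. Chandra, and S. Zhang, "Finite sample analysis of linear temporal difference learning with arbitrary features," arXiv:2505.21391, 2025.

[7] D. P. Bertsekas and D. A. Castañon, "Adaptive aggregation methods for infinite horizon dynamic programming," *IEEE Trans. Autom. Control*, vol. 34, pp. 589–598, 1989.

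[8] O. Ziv and N. Shimkin, "Multigrid methods for policy evaluation and reinforcement learning," in *Proc. IEEE Int. Symp. Intelligent Control*, 2005.

[9] M. Griebel, "Multilevel algorithms considered as iterative methods on semidefinite systems," *SIAM J. Sci. Comput.*, vol. 15, pp. 547–565, 1994.

[10] J. H. Bramble, J. E. Pasciak, and J. Xu, "Parallel multilevel preconditioners," *Math. Comp.*, vol. 55, pp. 1–22, 1990.

[11] L. Yu. Kolotilina and A. Yu. Yeremin, "Factorized sparse approximate inverse preconditionings I. Theory," *SIAM J. Matrix Anal. Appl.*, vol. 14, pp. 45–58, 1993.

[12] F. Brarda, T. Xu, V. Kalantzis, R. P. Li, and Y. Xi, "Factored sparse approximate inverse preconditioning via spectral optimization," arXiv:2606.22742, 2026.

[13] S. C. Brenner, "Lower bounds in domain decomposition," *Lect. Notes Comput. Sci. Eng.*, vol. 55, pp. 27–39, 2007.

[14] A. Greenbaum and G. H. Rodrigue, "Optimal preconditioners of a given sparsity pattern," *BIT*, vol. 29, pp. 610–634, 1989.

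[15] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*. Berlin: Springer, 2005.

[16] P. Pudlák, "Communication in bounded depth circuits," *Combinatorica*, vol. 14, pp. 203–216, 1994.

[17] H. Lin, V. Mirrokni, and D. P. Woodruff, "A near-optimal lower bound for prefix-matrix factorizations," arXiv:2608.08238, 2026.

[18] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," in *Proc. Conf. Learning Theory*, 2018.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton, NJ: Princeton Univ. Press, 1970.
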